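# Lossless Transfer in High-Dimensional Gaussian VAR Models: Exact Data Reconstruction Ends at Length $dp+\sqrt{2dp}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transfer learning (TL) in panel vector autoregressions (VAR) is called data-secure when sources share summaries in place of raw series. We ask when a summary can keep all the statistical information in a series without disclosing it. For a Gaussian VAR with $p$ variables, $d$ lags, $p\geqslant 2d+4$, and $T$ transitions, we settle exact recovery for all but at most two values of $T$. If $T\leqslant dp+\sqrt{2dp}-1$, every lossless summary determines the entire series up to one sign, almost surely. This holds in the stationary lag-one low-rank plus sparse model with unknown noise covariance, and in the unrestricted model with unknown noise and initial covariances. If $T\geqslant dp+\sqrt{2dp}+1$, there is a lossless summary from which exact recovery has probability zero. For stationary, contractive lag-one models of rank at most $\sqrt p$, or at most $p^{4/5}$ under a trace condition, we prove more. Once $T\geqslant p+51\sqrt p$, no attack on this summary asymptotically improves on the mean squared error of guessing zero. In these models, reconstruction passes from all to nothing within a window of order $\sqrt p$. The results are information-theoretic and concern exactly reported summaries.

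## Introduction

Standard TL procedures read the raw auxiliary data (Li et al., 2022; Tian and Feng, 2023), which sources are often unable to share. Xu and Michailidis address this difficulty in the panel model

$$X_t^m=A_mX_{t-1}^m+\epsilon_t^m,\quad \epsilon_t^m\sim N(0,\Sigma_m);\qquad A_m=W_m\Phi+S_m, \tag{1}$$

with diagonal $W_m$, low-rank $\Phi$ and sparse $S_m$. They transfer only pretrained estimators, call the method data-secure, and argue that it performs comparably to methods with raw-data access. They do not quantify what is disclosed. This raises a basic question: can a source hand over all the information in its series and still keep the series itself?

For independent Gaussian observations, exact recovery can always be prevented at no cost. The Gram matrix is sufficient, and it is unchanged by any rotation that mixes the observations. This fact underlies secure regression and information-preserving masking (Burridge, 2003; Karr et al., 2005; Ting et al., 2008). In a time series, each observation is both a response and a regressor, so an admissible rotation must also respect the time shift. Our contributions describe the consequences.

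- **Exact Threshold:** For $p\geqslant2d+4$, the Gram summary of a VAR($d$) determines the series up to length $dp+\sqrt{2dp}$ and no further, leaving at most two lengths undecided. No restriction on the coefficients is needed. Counting the reported numbers would wrongly suggest a threshold near $(d+\frac12)p$.

- **No Better Lossless Release:** Every lossless release reveals this summary. This remains true in the stationary model (1) with unknown $\Sigma_m$, despite its low-rank plus sparse structure.

- **All-or-Nothing Security:** For stationary, contractive lag-one models under the rank and trace conditions of Assumption 1, a further $O(\sqrt p)$ observations make the summary asymptotically useless for reconstruction in mean square. The guarantee covers every pretrained estimator computed from the summary.

Federated VAR estimation has been studied with differential privacy (Chen and Zhu, 2026) and with personalized sparse effects (Fan et al., 2026). Those works bound estimation error. Reconstruction has been studied for trained networks (Haim et al., 2022; Shen et al., 2026). The closest sharp result is that of Cairney-Leeming et al. (2026), who find a transition in the privacy budget for an attacker who knows all records but one. Here no noise is added, and the attacker must recover the whole series from its summary. We are not aware of an earlier threshold for this problem. The term all-or-nothing follows Reeves et al. (2021).

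Our proofs turn reconstruction into pole placement by an orthogonal feedback matrix. The resulting dimension count parallels those for static and skew-symmetric output feedback (Wang, 1992; Hillar and Sottile, 2013). The security proof also uses the planting argument of Achlioptas and Coja-Oghlan (2008) and the loop equations for Haar matrices (Collins et al., 2009).

Section 1 gives the exact threshold, Section 2 the security guarantee, and Section 3 the remaining questions. All proofs are in the appendices.

**Notation** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and a prime denotes transposition. We put $n=T+1$, index the standard basis of $\mathbb R^n$ as $e_0,\dots,e_T$, and write $e=e_T$ and $\Pi=I-ee'$. The cyclic shift $P$ is given by $Pe_t=e_{t+1}$ for $t<T$ and $Pe=e_0$. For a subspace $K$, the group $O(K)$ consists of the orthogonal matrices that fix $K^\perp$ pointwise, and $SO(K)$ is its subgroup of determinant one. Positive constants $c,C$ may change from line to line.

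## 1 Exact Reconstruction from a Lossless Release

### 1.1 Lossless Releases

We consider one source and allow $d$ lags:

$$X_t=A_1X_{t-1}+\dots+A_dX_{t-d}+\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim} N(0,\Sigma),\quad t=1,\dots,T, \tag{2}$$

with $\Sigma\succ0$. The data are $X=[X_{1-d},\dots,X_T]$. Define the states $Z_t=(X_t',\dots,X_{t-d+1}')'\in\mathbb R^{dp}$ and the matrix $Z=[Z_0,\dots,Z_T]$. The initial state $Z_0$ has a density and is independent of the innovations. Put

$$G_0=\sum_{t=0}^TZ_tZ_t',\qquad G_1=\sum_{t=1}^TZ_tZ_{t-1}',$$

$$\Psi=(G_0,G_1,Z_0,Z_T),\qquad \Psi_\pm=(G_0,G_1,Z_0Z_0',Z_TZ_T').$$

A *release* is a possibly randomized function of $X$ that does not use the unknown parameters. It is *lossless* if the conditional law of $X$ given the release does not depend on the parameters. The recipient can then draw a synthetic series with the same law as $X$, and so run any raw-data TL procedure with unchanged risk.

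**Proposition 1.1** (Lossless Releases)**.** *The statistic $\Psi$ is lossless. Conversely, every lossless release determines $\Psi_\pm$ almost surely in each of the following models.*

1. *The series is stationary, $d=1$ and $p\geqslant2$. The model contains all pairs $(A,\Sigma)$ near $(0,I)$ in which $A$ has at most two nonzero entries.*
2. *The initial state is centered Gaussian. Its covariance, $\Sigma$ and $(A_1,\dots,A_d)$ range over an open set.*

The first case includes the stationary model (1), by taking $W_m=0$.

### 1.2 The Threshold

**Theorem 1.1.** *Let $p\geqslant2d+4$, and let $X$ follow (2), or any other law with a density.*

1. *If $T\leqslant dp+\sqrt{2dp}-1$, there is a measurable map $\psi$, free of the parameters, such that $\psi(\Psi_\pm)\in\{X,-X\}$ almost surely. In the models of Proposition 1.1, every lossless release therefore determines $X$ up to sign.*
2. *If $T\geqslant dp+\sqrt{2dp}+1$, then $\mathbb P(\psi(\Psi)\in\{X,-X\})=0$ for every measurable $\psi$.*

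*Remark* 1.1. For $T\leqslant dp$, recovery is elementary. The least squares fit interpolates, so $Z_{t+1}=G_1(G_0-Z_TZ_T')^+Z_t$ regenerates the series from $Z_0$. Beyond that length, the kernel of $Z$ has dimension $k=n-dp$. The summary fixes the time shift up to a rotation of this kernel, which has $\binom k2$ degrees of freedom. The rotated matrix must again be a time shift, which imposes $n-1$ equations. The two counts balance at $k\approx\sqrt{2dp}$.

*Remark* 1.2. The euro-area application of Xu and Michailidis has $p=35$. If twelve lags were used with these variables, the summary would determine the series for $T\leqslant447$ and fail to do so for $T\geqslant450$. Part 1 is not an attack on their sparse estimators, which are not claimed to be sufficient. It shows that, for short series, a method that withholds the data must also discard information.

## 2 Security Beyond the Threshold

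Failure of exact recovery leaves open the possibility of accurate approximate recovery. We now exclude this for a class of lag-one models. Fix $\rho<1$ and $b>0$.

*Assumption* 1. The series is a stationary Gaussian VAR(1) with

$$\|\Sigma^{-1/2}A\Sigma^{1/2}\|\leqslant\rho,\qquad \operatorname{rank}(A)\leqslant p^{4/5},\qquad \sum_{h\geqslant1}|\operatorname{tr}(A^h)|\leqslant b\sqrt p .$$

If $\operatorname{rank}(A)\leqslant\sqrt p$, the trace condition follows from the first condition with $b=1/(1-\rho)$. In model (1), this covers $\operatorname{rank}(\Phi)+\|S_m\|_0\leqslant\sqrt p$.

**Theorem 2.1.** *There is a sequence $\varepsilon_p\to0$, depending only on $(\rho,b)$, with the following property. If Assumption 1 holds and $T\geqslant p+51\sqrt p$, then every measurable $\psi$ satisfies*

$$\mathbb E\|\Sigma^{-1/2}(\psi(\Psi)-X)\|_F^2\geqslant(1-\varepsilon_p)\,\mathbb E\|\Sigma^{-1/2}X\|_F^2 . \tag{3}$$

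*The map $\psi$ may depend on $(A,\Sigma)$.*

*Remark* 2.1. The right side of (3) is asymptotically the error of guessing zero. The attacker knows $X_0$ and $X_T$ exactly, so the bound is not caused by the global sign. Under Assumption 1, the series is thus determined up to sign for $T\leqslant p+\sqrt{2p}-1$, while only a vanishing fraction of its variance can be explained for $T\geqslant p+51\sqrt p$. The constant 51 is not optimized.

*Remark* 2.2. Suppose the entities in (1) are independent and each releases its own $\Psi$. The target then loses nothing relative to raw-data access. The bound (3) protects every entity that meets its conditions, even against an attacker who holds the raw series of all the others. It also applies to any penalized least squares estimators computed from these summaries, including jointly pretrained ones.

## 3 Conclusions

For Gaussian VAR models with $p\geqslant2d+4$, lossless transfer without exact disclosure becomes possible at length $dp+\sqrt{2dp}$. Under Assumption 1, security in mean square follows within $O(\sqrt p)$ further observations.

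Three limitations remain. First, Theorem 1.1 assumes exact arithmetic, and we give no efficient or noise-stable attack for $T>dp$. Second, we do not know whether 51 can be lowered to $\sqrt2$. Third, Theorem 2.1 does not cover higher lags or full-rank models such as $A=aI$. Its guarantee is an average over the series and is not differential privacy.

## References

Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. In *IEEE Symposium on Foundations of Computer Science*.

Burridge, J. (2003). Information preserving statistical obfuscation. *Statistics and Computing 13*.

Cairney-Leeming, M., S. Bombari, and M. Mondelli (2026). A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters 8*.

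Chen, K. and Q. Zhu (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.

Collins, B., A. Guionnet, and E. Maurel-Segala (2009). Asymptotics of unitary and orthogonal matrix integrals. *Advances in Mathematics 222*.

Diaconis, P. and S. N. Evans (2001). Linear functionals of eigenvalues of random matrices. *Transactions of the American Mathematical Society 353*.

Fan, Z., X. Zhang, G. Li, and D. Wang (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Haim, N., G. Vardi, G. Yehudai, O. Shamir, and M. Irani (2022). Reconstructing training data from trained neural networks. In *Advances in Neural Information Processing Systems*.

Hillar, C. J. and F. Sottile (2013). Complex static skew-symmetric output feedback control. *SIAM Journal on Control and Optimization 51*.

Karr, A. F., X. Lin, A. P. Sanil, and J. P. Reiter (2005). Secure regression on distributed databases. *Journal of Computational and Graphical Statistics 14*.

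Killip, R. and I. Nenciu (2004). Matrix models for circular ensembles. *International Mathematics Research Notices*.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B 84*.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Meckes, E. S. and M. W. Meckes (2013). Concentration and convergence rates for spectral measures of random matrices. *Probability Theory and Related Fields 156*.

Reeves, G., J. Xu, and I. Zadik (2021). The all-or-nothing phenomenon in sparse linear regression. *Mathematical Statistics and Learning 3*.

Shen, Y., Z. Wang, J. Qian, and Q. Lei (2026). Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723.

Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association 118*.

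Ting, D., S. E. Fienberg, and M. Trottini (2008). Random orthogonal matrix masking methodology for microdata release. *International Journal of Information and Computer Security 2*.

Wang, X. (1992). Pole placement by static output feedback. *Journal of Mathematical Systems, Estimation, and Control 2*.

Xu, Y. and G. Michailidis. Data-secure transfer learning in heterogeneous low-rank and sparse panel VAR models. Manuscript.

## A Lossless Releases and Shift Matrices

*Proof of Proposition 1.1.* The likelihood depends on the data through $Z_0$ and the Gram matrix of the vectors $(X_t',Z_{t-1}')'$. Both are functions of $\Psi$, so $\Psi$ is lossless.

By the factorization theorem, each likelihood ratio is almost surely a function of a lossless release. Using a countable dense set of parameters and continuity, the release determines the log-likelihood up to an additive constant.

In model 2, the data-dependent part of the log-likelihood is a polynomial in the coefficients and the two precision matrices. Its coefficients give $Z_0Z_0'$ and the Gram matrix above. These give $G_1$, $\sum_{t=1}^TZ_tZ_t'$ and $\sum_{t=0}^{T-1}Z_tZ_t'$, and hence $\Psi_\pm$.

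In model 1, let $\Theta=\Sigma^{-1}$. The stationary precision matrix is $\Theta-\Theta A\Sigma A'\Theta+O(\|A\|^4)$. The data-dependent part of minus twice the log-likelihood is therefore

$$\operatorname{tr}(\Theta G_0)-2\operatorname{tr}(\Theta AG_1')+\operatorname{tr}(A'\Theta AG_0)-X_T'A'\Theta AX_T-X_0'\Theta A\Sigma A'\Theta X_0+O(\|A\|^4).$$

The terms of order zero and one in $A$ give $G_0$ and $G_1$. Let $A$ have a single nonzero row $v'$, in position $i$, with $v$ having at most two nonzero entries. The second-order term then gives

$$\Theta_{ii}(v'X_T)^2+(v'\Sigma v)(\Theta X_0)_i^2 .$$

Take $\Theta$ diagonal and $v$ the $j$th coordinate vector, with $j\neq i$. Varying $\Theta_{jj}$ isolates $(X_0)_i^2$. Taking $\Theta=I$ and varying $v$ then gives $X_TX_T'$. Finally, varying $\Theta$ gives $X_0X_0'$. □

For $U\in O(n)$, put $\mu(U)=(e'U^he)_{h=1}^{n-1}$, and call $U$ a *shift* if $\mu(U)=0$. For a shift, the matrix

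$$Q(U)=[Ue,U^2e,\dots,U^ne]$$

is orthogonal, and $U^ne=\varsigma e$ with $\varsigma=\det U/\det P$. If $\varsigma=1$, then $U=QPQ'$ and $Qe=e$. Note that $Q(P)=I$.

For a skew-symmetric $\Omega$, let $\mathcal D(\Omega)=(\sum_{s=0}^{h-1}\Omega_{s+n-h,s})_{h=1}^{n-1}$ list the sums along its subdiagonals. The derivative of $e'U^he$ in the direction $\Omega U$ is $\sum_{s=1}^h\langle U^{s-h}e,\Omega U^se\rangle$. At a shift, $U^{s-h}e=\varsigma U^{n+s-h}e$, so

$$d\mu_U(\Omega U)=\varsigma\,\mathcal D(Q'\Omega Q),\qquad Q=Q(U). \tag{4}$$

Since $\mathcal D$ is onto, the shifts form a submanifold of $O(n)$.

**Lemma A.1.** *Suppose $X$ and $\widetilde X$ have the same $\Psi_\pm$, and $\widetilde Z_0=Z_0$. Then there is $R\in O(\ker Z)$ such that $RP$ is a shift and $\widetilde Z=ZQ(RP)$.*

*Proof.* Write $\widetilde Z_T=\varsigma Z_T$ with $\varsigma=\pm1$. Let $Z_-$ and $Z_+$ be $Z$ without its last and its first column, respectively. The statistic $\Psi_\pm$ determines the inner products of all rows of $Z_-$ and $Z_+$. Hence $\widetilde Z_\pm=Z_\pm Q_0$ for one $Q_0\in O(T)$. With $Q=\operatorname{diag}(Q_0,\varsigma)$, we have $\widetilde Z=ZQ$.

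Define $U\in O(n)$ by $UQe_t=Qe_{t+1}$ for $t<T$, and $Ue=Qe_0$. Then $U$ is a shift and $Q(U)=Q$. Also $ZUQe_t=\widetilde Z_{t+1}=ZPQe_t$ for $t<T$, and $ZUe=Z_0=ZPe$. Thus $ZU=ZP$, so $R=UP'$ fixes the row space of $Z$. □

## B Proof for the Exact Threshold

Let $k=n-dp$ and $K=\ker Z$. "Almost every" refers to Lebesgue measure, or to the invariant measure on the Grassmannian.

**Lemma B.1.** *If $k\leqslant0$, then $K=\{0\}$ for almost every $X$. If $1\leqslant k\leqslant p$, then $\dim K=k$ for almost every $X$, and $X\mapsto K$ pulls null sets back to null sets.*

*Proof.* Let each of the $p$ scalar series have exactly one nonzero value. The rows of $Z$ then span the coordinate vectors in $p$ blocks of $d$ consecutive times, and we can choose the blocks freely. If $k\leqslant0$, let them cover all times. This gives one $X$ with $K=\{0\}$, and hence almost every $X$.

Otherwise, choose disjoint blocks so that any two of the $k$ uncovered times are separated by a block. Then $Z$ has rank $dp$, and $K$ is spanned by the uncovered coordinate vectors. The corresponding columns of $Z$ involve disjoint sets of observations. They can therefore be perturbed arbitrarily, so $X\mapsto K$ is a submersion at this point. The map is rational, and thus a submersion almost everywhere. □

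**Lemma B.2.** *Almost every $k$-dimensional subspace of $\mathbb R^n$ is good, in the sense that $a\mapsto\mathcal D(av'-va')$ has rank at least $n-k$ for each nonzero $v$ in the subspace.*

*Proof.* Identify vectors with binary forms of degree $n-1$, and let $*$ exchange the two variables. The kernel of the map is $\{a:av^*=va^*\}$. Denote its dimension by $\nu(v)$.

Let $g=\gcd(v,v^*)$, so that $g^*=\pm g$, and write $v=gv_1$. Since $v_1$ and $v_1^*$ are coprime, the kernel consists of the products $hv_1$, where $h$ has the same degree and symmetry sign as $g$. These $h$ form a space of dimension $\nu\leqslant1+\frac12\deg g$, and that space contains $g$.

Counting the pairs $(g,v_1)$ up to scale, the cone $\{v\neq0:\nu(v)=\nu\}$ has dimension at most

$$\nu+(n-\deg g)-1\leqslant n-\nu+1 .$$

The cone $\{\nu(v)>k\}$ thus has codimension at least $k$. Almost every $k$-dimensional subspace avoids it. □

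*Proof of Theorem 1.1.* **Part 1.** We find a semialgebraic set of full measure, invariant under $X\mapsto-X$, on which $(\Psi_\pm,Z_0)$ is injective. Choosing a sign for $Z_0$ and inverting then gives $\psi$.

For $k\leqslant0$, this follows from Lemmas A.1 and B.1. Otherwise $1\leqslant k\leqslant\sqrt{2dp}\leqslant p$, and $\binom k2<dp=n-k$.

For $1\leqslant j\leqslant k$, let $\mathcal M_j=\{R\in O(n):\operatorname{rank}(R-I)=j\}$. This is a manifold of dimension $j(n-j)+\binom j2$. Let $E=\operatorname{range}(R-I)$. The tangent space at $R$ contains $(av'-va')R$ for all $a\in\mathbb R^n$ and $v\in E$. For $a\in E$, this follows by varying $R$ within $O(E)$. For $a\perp E$, conjugate $R$ by rotations with generator $aw'-wa'$, where $w\in E$ solves $(I-R)w=v$.

Let $\mathcal N_j$ be the set of $R\in\mathcal M_j$ at which $R\mapsto\mu(RP)$ vanishes and has derivative of rank at least $n-k$ along $\mathcal M_j$. It is semialgebraic, with dimension at most $\dim\mathcal M_j-(n-k)$.

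Let $\mathcal B$ be the set of $k$-dimensional subspaces that contain $\operatorname{range}(R-I)$ for some $j$ and some $R\in\mathcal N_j$. The subspaces containing a given $j$-dimensional space form a family of dimension $(k-j)(n-k)$. Therefore

$$\dim\mathcal B\leqslant\max_j\Big\{k(n-k)+\binom k2-\binom{k-j}2-(n-k)\Big\}<k(n-k),$$

and $\mathcal B$ is a null set in the Grassmannian.

Restrict to those $X$ whose kernel is $k$-dimensional, good, and outside $\mathcal B$. By Lemmas B.1 and B.2, this set has full measure. Suppose two of its elements $X\neq\widetilde X$ share $(\Psi_\pm,Z_0)$. Lemma A.1 gives $R\in O(K)$ with $\widetilde Z=ZQ$, where $Q=Q(RP)$. Here $R\ne I$, so $R\in\mathcal M_j$ for some $j$.

Take a nonzero $v\in\operatorname{range}(R-I)\subset K$. Then $Q'v$ lies in the good subspace $\ker\widetilde Z$. By (4), the directions $(av'-va')R$ give the derivative rank at least $n-k$. Hence $R\in\mathcal N_j$ and $K\in\mathcal B$, a contradiction.

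**Part 2.** First take $k=\lceil\sqrt{2dp}\rceil+2$, which corresponds to the smallest admissible $T$. Then $k\leqslant p$, $2k\leqslant n$ and $\binom k2>n-1$. By Lemma B.1, $K\cap P'K=\{0\}$ for almost every $X$. Indeed, this is a generic condition, and it holds for the span of $e_0,e_2,\dots,e_{2k-2}$.

Since $\binom k2>n-1$, there is a nonzero skew-symmetric $\Omega$ with range in $K$ and $\mathcal D(\Omega)=0$. By (4), $\Omega P$ is tangent to the manifold of shifts. Near $P$, every shift has the form $QPQ'$ with $Qe=e$. Hence

$$\Lambda P-P\Lambda=\Omega P$$

for a skew-symmetric $\Lambda$ with $\Lambda e=0$. In particular, $Z\Lambda P=ZP\Lambda$.

Consider the perturbation $\dot Z=Z\Lambda$. It has three properties.

- It comes from a perturbation of $X$. State matrices are characterized by $(L_1ZP-L_2Z)\Pi=0$, where $L_1$ deletes the first $p$ rows and $L_2$ deletes the last $p$ rows. We have $L_1\dot ZP-L_2\dot Z=(L_1ZP-L_2Z)\Pi\Lambda=0$.
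- It lies in the kernel of $d\Psi$. We have $\dot Z_T=Z\Lambda e=0$ and $\dot Z_0=ZP\Lambda e=0$. The derivatives of $ZZ'$ and $ZPZ'=G_1+Z_0Z_T'$ are $0$ and $Z\Omega PZ'=0$.
- It is nonzero. Otherwise $Z\Lambda=ZP\Lambda=0$, so the range of $\Lambda$ lies in $K\cap P'K$. This would force $\Omega=0$.

For larger $T$, apply this perturbation to the initial segment of the series and extend it by zero. It still lies in the kernel of $d\Psi$, because it fixes the last state of the segment.

The polynomial map $\Psi$ therefore has constant, deficient rank on an open set of full measure. In local coordinates it is a projection with fibers of positive dimension. The set $\{X:\psi(\Psi(X))=\pm X\}$ meets each fiber in at most two points, so it is null by Fubini's theorem. □

## C Proof for Security Guarantees

We use three published facts.

- **(F1)** If $F$ is $\lambda$-Lipschitz in Frobenius norm on $SO(n)$ or its coset, then $\mathbb E\exp(F-\mathbb EF)\leqslant\exp(C\lambda^2/n)$ under Haar measure (Meckes, 2019, Chapter 5). Applied to multiples of $F$, this gives sub-Gaussian tails and variance at most $C\lambda^2/n$.
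- **(F2)** If $U$ is Haar on $O(n)$ and $4h\leqslant n$, then $\mathbb E(\operatorname{tr}U^h)^2\leqslant h+1$ (Diaconis and Evans, 2001).
- **(F3)** If $F\neq0$ is a polynomial of degree at most $r$ in standard Gaussian variables, then $\mathbb P(|F|\leqslant\eta^r\|F\|_{L^2})\leqslant Cr\eta$ (Carbery and Wright, 2001).

Below, $n$ is large, constants may depend on $(\rho,b)$, and $o(1)$ is uniform over Assumption 1.

### C.1 Reductions

Whitening lets us assume $\Sigma=I$. The covariance of $\operatorname{vec}(X)$ then has its spectrum in $[(1+\rho)^{-2},(1-\rho)^{-2}]$. Since $\mathbb E\|X\|_F^2\geqslant np$, it suffices to prove

$$\mathbb E\big\|\mathbb E[X\mid\Psi]\big\|_F^2=o(np). \tag{5}$$

If $n>4p$, split the series into consecutive blocks with lengths between $2p$ and $4p$. For a given block, reveal its own statistic and all observations outside it. These determine $\Psi$. By the Markov property, the outside observations add nothing about the block once its endpoints are known. It thus suffices to prove (5) for $n\leqslant4p$.

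Now set $k=\lceil50\sqrt n\rceil$, which is at most $n-p$ for large $p$. Append $n-k-p$ independent white-noise coordinates. The statistic of the enlarged series determines the original statistic. We may therefore assume

$$p=n-k,\qquad \operatorname{rank}(A)\leqslant n^{4/5},\qquad \tau:=\sum_{h\geqslant1}|\operatorname{tr}A^h|\leqslant b\sqrt n,$$

and show that the left side of (5) is $o(n^2)$. Put

$$D=\binom k2\geqslant1200n,\qquad L=n^{0.235},\qquad h_0=\lceil n^{0.55}\rceil .$$

### C.2 Two Series with the Same Summary Use Distant Shifts

For a $k$-dimensional subspace $K$ with orthonormal basis $V$, let $\mathcal J(K)$ be the product of the $n-1$ singular values of $\Omega\mapsto\mathcal D(V\Omega V')$. Here $\Omega$ ranges over the skew-symmetric $k\times k$ matrices, with the Frobenius norm.

**Lemma C.1.** *Almost surely $\mathcal J(\ker X)>0$. With probability $1-o(1)$, $\mathcal J(\ker X)\geqslant n^{-11n}$.*

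*Proof.* Let $s=\lceil\sqrt n\rceil$. The set

$$\{0,\dots,s-1\}\cup\{n-1-is\geqslant0:i=0,1,\dots\}$$

has at most $2s\leqslant k$ elements, and its differences include $1,\dots,n-1$. Let $V_0$ consist of $k$ coordinate vectors that include these positions. For each $h$, choose columns $i_h,j_h$ whose positions differ by $h$. For an arbitrary $n\times k$ matrix $V$ with columns $v_i$, define

$$F(V)=\det\big[\mathcal D(v_{i_h}v_{j_h}'-v_{j_h}v_{i_h}')\big]_{h=1}^{n-1}.$$

This polynomial is homogeneous of degree $r=2(n-1)$, has integer coefficients, and satisfies $|F(V_0)|=1$. So $\mathcal J$ is positive almost everywhere, which gives the first claim.

Let $\Xi$ be an independent $n\times n$ standard Gaussian matrix, and put $X^\circ=X(I+n^{-3}\Xi)^{-1}$. Given $\Xi$ with $\|\Xi\|\leqslant3\sqrt n$, the covariance matrices of $X$ and $X^\circ$ differ by $O(n^{-3/2})$ in Frobenius norm. Their laws are thus within $o(1)$ in total variation, and it suffices to treat $X^\circ$.

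If $V$ is an orthonormal basis of $\ker X$, then $V^\circ=V+n^{-3}\Xi V$ is a basis of $\ker X^\circ$. Given $X$, the matrix $\Xi V$ is standard Gaussian. As a polynomial in $\Xi V$, $F(V^\circ)$ has a top-degree Hermite coefficient of modulus at least $n^{-3r}$. By (F3) with $\eta=n^{-2}$, we get $|F(V^\circ)|\geqslant n^{-10n}$ with probability $1-O(1/n)$. When $\|V^\circ\|\leqslant2$, we also have $|F(V^\circ)|\leqslant(4\sqrt2)^n\mathcal J(\ker X^\circ)$. □

We now describe the attacker's conditional law. Let $\mathbb G=SO(n)P$, with Haar probability $dU$. On a group or coset with Haar probability, write $\delta(\mu)$ for the Hausdorff measure on the regular part of $\{\mu=0\}$, divided by the Jacobian of $\mu$ and by the total volume. Near regular points, it is the limit of $(2\epsilon)^{1-n}1\{\|\mu\|_\infty\leqslant\epsilon\}$ times Haar measure.

Put $z=\int\delta(\mu(U))\,dU$, the density of $\mu(U)$ at zero. Expose $Ue,U^2e,\dots$ in turn, as in Killip and Nenciu (2004). Given $\mu_1=\dots=\mu_{h-1}=0$, the variable $\mu_h$ is a coordinate of a uniform point on $S^{n-h}$. Its density at zero is at least $1/\pi$. Hence $z\geqslant\pi^{-n}$.

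Let $\varphi$ be the stationary density of $X_0$. For $Y\in\mathbb R^{p\times n}$, define

$$f(Y,U)=\varphi(YUe)\,(2\pi)^{-pT/2}\exp\big(-\tfrac12\|(YU-AY)\Pi\|_F^2\big),$$

$$\mathbb M(dY,dU)=z^{-1}f(Y,U)\,dY\,\delta(\mu(U))\,dU .$$

The data have density $f(\cdot,P)$, and $f(Y,U)=f(YQ(U),P)$ for every shift $U\in\mathbb G$. So $\mathbb M$ is a probability measure, and under it $X=YQ(U)$ has the law of the data. Moreover,

$$\Psi(X)=(YY',\,YU\Pi Y',\,YUe,\,Ye)$$

is measurable with respect to $\mathcal F=\sigma(Y,YU)$.

Given $\mathcal F$, the matrix $U$ ranges over a coset of $SO(\ker Y)$, on which $f$ is constant. By (4), the Jacobian of $\mu$ along this coset at a shift $U$ is $\mathcal J(\ker YQ(U))$. It is positive $\mathbb M$-almost surely. Invariance of Haar measure therefore gives, for $F\geqslant0$,

$$\mathbb E_{\mathbb M}F=z^{-1}\iint f(Y,U)\Big[\int_{SO(\ker Y)}F(Y,RU)\,\delta(\mu(RU))\,dR\Big]dY\,dU. \tag{6}$$

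Thus the conditional law of $U$ given $\mathcal F$ is the measure $\delta(\mu(RU))\,dR$ on its coset, divided by its total mass $\zeta$.

**Lemma C.2.** *If $U_1,U_2$ are conditionally independent copies of $U$ given $\mathcal F$, then $\|U_1-U_2\|_F>L$ with probability $1-o(1)$.*

*Proof.* We bound the total mass from below and the mass near $U_1$ from above.

*Total mass.* Change variables from $Y$ to $YU-AY\Pi$. This gives $\int f(Y,U)\,dY=\exp g(U)$, where

$$g(U)=\sum_{h\geqslant1}h^{-1}\operatorname{tr}(A^h)\operatorname{tr}\big((U'\Pi)^h\big).$$

The function $g$ is $\tau\sqrt n$-Lipschitz. We have $|\operatorname{tr}(U'\Pi)^h-\operatorname{tr}U^h|\leqslant h$. Also $\int_{\mathbb G}|\operatorname{tr}U^h|\,dU\leqslant4h$, by (F2) when $4h\leqslant n$ and trivially otherwise. So $|\int g\,dU|\leqslant5\tau$, and (F1) gives $\int\exp g\,dU\leqslant C^n$. By (6),

$$\mathbb M(\zeta\leqslant n^{-n})=z^{-1}\iint f\,\zeta\,1\{\zeta\leqslant n^{-n}\}\,dY\,dU\leqslant(C/n)^n. \tag{7}$$

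*Nearby mass.* Fix $(Y,U_1)$, and identify $SO(\ker Y)$ with $SO(k)\subset\mathbb R^{k\times k}$. Let $\mathcal Z$ be the set of $R$ with $\|R-I\|_F\leqslant L$ and $\mu(RU_1)=0$ at which the Jacobian is at least $n^{-11n}$. It lies in the regular zero set of $k(k+1)/2$ quadratic equations and $n-1$ equations of degree less than $n$. That zero set has dimension $r=D-n+1\geqslant k^2/3$.

There are at most $2^{k^2}$ projections onto $r$ coordinates. By the Cauchy–Binet formula, their Jacobians on the zero set sum to at least one. By Bézout's theorem, each projection has at most $2^{k^2}n^n$ nondegenerate preimages of any point. The image of $\mathcal Z$ lies in a ball of radius $L$. The area formula thus bounds the $r$-dimensional volume of $\mathcal Z$ by $C^{k^2}n^n(L/k)^r$.

The volume of $SO(k)$ is at least $\prod_{j=2}^k|S^{j-1}|\geqslant c^{k^2}k^{-D/2}$. The mass of $\mathcal Z$ under $\delta(\mu(RU_1))\,dR$ is therefore at most

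$$C^{k^2}n^{12n}\Big(\frac L{\sqrt k}\Big)^{D}\Big(\frac kL\Big)^{n-1}\leqslant C^{k^2}n^{13n-0.015D}\leqslant n^{-4n}.$$

Since $YQ(U_2)$ has the law of the data, Lemma C.1 shows that the Jacobian at $U_2$ is at least $n^{-11n}$ with probability $1-o(1)$. Together with (7), this bounds the probability of $\|U_1-U_2\|_F\leqslant L$ by $o(1)+n^n\cdot n^{-4n}$. □

### C.3 Distant Shifts Decorrelate

For $R,U\in O(n)$, put $\phi_h(R,U)=n^{-1}\operatorname{tr}\big((RU)^hU^{-h}\big)$.

**Lemma C.3.** *With probability $1-o(1)$, all $R\in O(\ker X)$ and all $0\leqslant h\leqslant h_0$ satisfy*

$$\phi_h(R,P)\leqslant\exp\big(-h\|R-I\|_F^2/(2n)\big)+n^{-0.02}.$$

*Proof.* **Step 1: a Haar matrix in place of $P$.** Fix $R$ such that $\Delta=R-I$ has rank at most $k$. Then $\|\Delta\|_*\leqslant2k$, $\|\Delta\|_F\leqslant2\sqrt k$ and $\operatorname{tr}\Delta=-\|\Delta\|_F^2/2$. Let $U$ be Haar on $O(n)$, and consider

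$$F=U(RU)^{h-1}U^{-h}\Delta,\qquad \operatorname{tr}F=n(\phi_h-\phi_{h-1}).$$

The derivative of $F$ in the direction $\Omega U$ has the form $\sum_iM_i\Omega N_i$, with one term for each factor $U$ or $U^{-1}$. Its mean is zero by invariance. Take $\Omega=e_se_t'-e_te_s'$, multiply on the left by $e_se_t'$, sum over $s,t$, and take the trace. This gives

$$\sum_i\mathbb E\big[\operatorname{tr}(M_i'N_i)-\operatorname{tr}M_i\operatorname{tr}N_i\big]=0 .$$

The first factor $U$ contributes $-(n-1)\mathbb E\operatorname{tr}F$. The last factor $U^{-1}$ contributes $n\operatorname{tr}\Delta\,\mathbb E\phi_{h-1}$ through its product of traces. The remaining terms are bounded as follows.

- Each $|\operatorname{tr}(M_i'N_i)|$ is at most $2k$.
- For any other factor $U$, we have $M_i=(UR)^s$ with $1\leqslant s<h$, and $|\operatorname{tr}N_i|\leqslant2k$. Since $UR$ is Haar, (F2) bounds the expected product of traces by $2k\sqrt h$.
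- For any other factor $U^{-1}$, we have $|\operatorname{tr}M_i|\leqslant n$ and $N_i=U^{-s}\Delta$ with $1\leqslant s<h$. Conjugate $U$ by an independent Haar element of $SO(n)$. Given $U$, the resulting trace of $N_i$ has mean $\operatorname{tr}U^s\operatorname{tr}\Delta/n$, and variance at most $Ck/n$ by (F1). So $\mathbb E|\operatorname{tr}N_i|\leqslant Cn^{-0.2}$.

Writing $\theta=1-\|\Delta\|_F^2/(2(n-1))\in[0,1]$, we obtain

$$|\mathbb E\phi_h-\theta\,\mathbb E\phi_{h-1}|\leqslant C\big(h_0^{3/2}k+h_0n^{0.8}\big)/n^2 .$$

Since $\phi_0=1$, it follows that $|\mathbb E\phi_h-\theta^h|\leqslant Cn^{-0.1}$ for $h\leqslant h_0$.

**Step 2: return to $P$.** Let $\bar\phi_h(U)$ be the average of $\phi_h(ORO',U)$ over Haar $O\in O(n)$. It is invariant under conjugation of $U$, and it is $(2h/n)$-Lipschitz in nuclear norm.

By the Erdős–Turán inequality, the discrepancy of the eigenvalue angles of $U$ is at most

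$$C\Big(N^{-1}+\sum_{s\leqslant N}\frac{|\operatorname{tr}U^s|}{ns}\Big).$$

For $N=\lfloor n^{2/3}\rfloor$, its mean is at most $Cn^{-2/3}$ by (F2); compare Meckes and Meckes (2013). Match the rotation blocks of $U$ and $P$ in order of angle, leaving a bounded number of dimensions unmatched. This gives $\mathbb E\min_O\|U-OPO'\|_*\leqslant Cn^{1/3}$. Hence

$$|\bar\phi_h(P)-\theta^h|\leqslant Cn^{-0.1}+Ch_0n^{-2/3}\leqslant Cn^{-0.1}.$$

**Step 3: uniformity over rotations.** For an orthonormal $n\times k$ frame $V$ and $R_0\in O(k)$, put $R_V=I+V(R_0-I)V'$. Hölder's inequality for Schatten norms gives

$$|\phi_h(R_V,P)-\phi_h(R_{\widetilde V},P)|\leqslant\frac{4h_0\sqrt k}{n}\|V-\widetilde V\|_F\leqslant Cn^{-0.2}\|V-\widetilde V\|_F. \tag{13}$$

Let $V$ consist of the first $k$ columns of a Haar element of $SO(n)$. The mean of $\phi_h(R_V,P)$ is $\bar\phi_h(P)$. By (F1), a deviation of $n^{-0.03}$ from this mean has probability at most $2\exp(-cn^{1.34})$.

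The group $O(k)$ has an $n^{-2}$-net in spectral norm with at most $\exp(Cn\log n)$ points. Both $\phi_h$ and $\theta^h$ are $Ch$-Lipschitz in $R_0$ for that norm. A union bound shows that, with probability $1-o(1)$,

$$|\phi_h(R_V,P)-\theta^h|\leqslant Cn^{-0.03}\qquad\text{for all }R_0\in O(k)\text{ and }h\leqslant h_0 .$$

**Step 4: the kernel of the data.** Choose an orthonormal basis of $\mathbb R^p$ whose first $r\leqslant2n^{4/5}$ vectors span the row and column spaces of $A$. In this basis, the last $p-r$ rows of $X$ are white noise, independent of the first $r$ rows. Let $H$ be the kernel of the first $r$ rows. Given $H$, the space $\ker X$ is uniform among the $k$-dimensional subspaces of $H$.

Take $V$ as in Step 3, independent of $H$, and let $\widetilde V$ be the polar factor of its projection $\Pi_HV$. The span of $\widetilde V$ has the law of $\ker X$. Since the polar factor is a nearest orthonormal frame,

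$$\mathbb E\|V-\widetilde V\|_F^2\leqslant4\,\mathbb E\|(I-\Pi_H)V\|_F^2=4rk/n\leqslant Cn^{0.3}.$$

So $\|V-\widetilde V\|_F\leqslant n^{0.16}$ with probability $1-o(1)$. By (13), replacing $V$ with $\widetilde V$ changes every $\phi_h$ by at most $Cn^{-0.04}$. Finally, $\theta^h\leqslant\exp(-h\|\Delta\|_F^2/(2n))$. □

*Proof of Theorem 2.1.* Take $U_1,U_2$ as in Lemma C.2. Put $Q_i=Q(U_i)$, $X=YQ_1$ and $Q=Q_1'Q_2$. Then $Q_1'U_2Q_1=RP$ for some $R\in SO(\ker X)$, and

$$\|R-I\|_F=\|U_1-U_2\|_F,\qquad RPQ=QP .$$

The last identity gives $\operatorname{tr}Q=\operatorname{tr}\big(P^{-h}(RP)^hQ\big)$ for every $h$. Averaging over $0\leqslant h<h_0$ and applying the Cauchy–Schwarz inequality,

$$(\operatorname{tr}Q)^2\leqslant n\Big\|\frac1{h_0}\sum_{h<h_0}P^{-h}(RP)^h\Big\|_F^2=\frac{n^2}{h_0^2}\sum_{h,l<h_0}\phi_{|h-l|}(R,P).$$

Lemma C.3 holds uniformly in $R$, so it applies to this random $R$. Together with Lemma C.2, it bounds the right side by

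$$Cn^2\Big(\frac n{h_0L^2}+n^{-0.02}\Big)\leqslant Cn^{1.98}$$

with probability $1-o(1)$. Since $|\operatorname{tr}Q|\leqslant n$, we conclude that $\mathbb E\operatorname{tr}Q=o(n)$.

Let $\bar Q=\mathbb E[Q_1\mid\mathcal F]$. Conditional independence gives $\mathbb E\|\bar Q\|_F^2=\mathbb E\operatorname{tr}Q=o(n)$, and $\|\bar Q\|_F^2\leqslant n$ always. Also $\mathbb E[X\mid\mathcal F]=Y\bar Q$ and $\|Y\|=\|X\|$. The covariance bound in Section C.1 gives $\mathbb E\|X\|^4\leqslant Cn^2$. Therefore

$$\mathbb E\big\|\mathbb E[X\mid\Psi]\big\|_F^2\leqslant\mathbb E\|Y\bar Q\|_F^2\leqslant\big(\mathbb E\|X\|^4\big)^{1/2}\big(n\,\mathbb E\|\bar Q\|_F^2\big)^{1/2}=o(n^2).$$

This proves (5). The conditional mean minimizes squared error, so (3) follows. □
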